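\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{hyp}{Hypothesis S}
\def\tr{^\top}
\def\Re{\mathbb R}
\def\one{\mathbf 1}
\def\E{\mathbb E}
\def\push{\mathrm{push}}
\def\pop{\mathrm{pop}}
\def\drop{\mathrm{drop}}
\newcommand{\prof}[1]{\langle #1\rangle}

\title{The $\sqrt n\,\ln(1/\epsilon)$ Iteration Bound Is Conditionally Optimal\\ in Dimension and Accuracy Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the $O(\sqrt n\ln(1/\epsilon))$ iteration bound for linear programs and monotone linear complementarity problems (LCPs) is optimal in $n$ and $\epsilon$ jointly, unless every small-memory computation has a polynomial parallel speedup. The lower bound matches to within an arbitrarily small power of $n$, for accuracies down to $\epsilon=2^{-\sqrt n}$. It applies to every method whose iterations have polynomial work and polylogarithmic depth, even one that solves polynomially many linear systems per iteration. It follows from an unconditional reduction: for $L\le\sqrt T$, the result of $T$ steps of a small-memory computation can be read from a linear program with about $(T/L)^2$ variables, solved to about $L$ bits. In particular, $\sqrt n$ bits of accuracy already force nearly $n$ iterations.
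\end{abstract}

\section{Linear complementarity problems}

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, a pair $x,y$ is \emph{feasible} if
\[
x\ge0,\qquad y\ge0,\qquad y=Mx+q.
\]
To solve the LCP $(M,q)$ to accuracy $\epsilon$ is to find a feasible pair with gap $x\tr y\le\epsilon$. The LCP is \emph{monotone} if $z\tr Mz\ge0$ for all $z$. If $M$ is skew-symmetric, the gap is $q\tr x$, and the LCP is a self-dual linear program. We call an LCP \emph{centered} if $M\one+q=\one$, so that $x=y=\one$ lies on its central path.

Interior-point methods solve centered monotone LCPs in $O(\sqrt n\ln(n/\epsilon))$ iterations~\cite{renegar,kojima}. Gordon~\cite{gordon} showed that the iterations become cheap when $M$ is \emph{projective}, meaning $M=\Phi U+I-\Phi\Phi^\dag$ with $\Phi$ of low rank, but their number stays the same. Fewer iterations are known to suffice for linear programs of low rank~\cite{leesidford} and for symmetric M-matrices~\cite{vladu}. We ask whether any method can lower the count in general.

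The question needs some limit on what an iteration may do. For example, the method of~\cite{jkz} has logarithmically many iterations, each containing a long sequential loop. Linear systems can be solved by Boolean circuits of polynomial size and polylogarithmic depth~\cite{berkowitz}. So we allow an iteration to be \emph{any} such circuit, acting on polynomially many bits, and we bound the total depth.

Our result assumes that iterating a small circuit is inherently sequential (Sec.~\ref{sec:seq}). It says that, for every $0<\beta\le\frac12$ and $c>0$, accuracy $2^{-n^\beta}$ cannot be reached in depth $n^{1/2+\beta-c}$ (Theorem~\ref{thm:main}). Consequently a bound of $O(n^a\ln^b(1/\epsilon))$ iterations requires
\begin{equation}\label{eq:exponents}
a\ge\tfrac12\qquad\text{and}\qquad 2a+b\ge2.
\end{equation}
The classical exponents $a=\frac12$, $b=1$ make both inequalities tight.

The main difficulty is to obtain the \emph{product} of $\sqrt n$ and $L=\log_2(1/\epsilon)$. Even given instances that need depth $\sqrt n$ at low accuracy, chaining $L$ of them, each of size $n/L$, yields only depth $\sqrt{nL}$. To do better, successive stages of the computation must use the same variables, at different numerical scales.

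Published iteration lower bounds concern methods tied to a central path or potential~\cite{toddye,deza,abgj}, or methods that see their input through an oracle~\cite{bubeck}. The P-hardness of linear programming~\cite{dlr} applies to all methods, but in the usual gate-by-gate reduction errors can double at each gate, so $L$ bits of accuracy simulate only depth $O(L)$. Our use of a reduction to limit polynomial speedups follows Condon~\cite{condon}. Kalai, Raz and Regev~\cite{krr} earlier used locally consistent distributions to encode computation robustly in linear programs.

\section{Sequential computation}\label{sec:seq}

All circuits have fan-in two, and size counts inputs and gates. If $g$ maps strings to strings of the same length, $g^T$ is its $T$-fold iterate.

\begin{hyp}
For all $\gamma>0$ and $C$, there are arbitrarily large $T$ and circuits $g$ of size at most $T^\gamma$ such that $g^T$ has no circuit of size $T^C$ and depth $T^{1-\gamma}$.
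\end{hyp}

This is a worst-case form of the assumption behind time-lock puzzles~\cite{rsw} and iterated sequential functions~\cite{vdf}. If it fails, then every iterated hash function has a polynomial parallel speedup. So does repeated squaring, with the modulus carried as part of the string.

Call a map $f:\{0,1\}^w\to\{0,1\}^w$ \emph{local} if each output bit depends on at most two input bits. It is enough to iterate local maps.

\begin{lemma}\label{lem:local}
Let $g$ have size at most $S$, where $S\ge2+\log_2T$. There are a number $D_0=S^{O(1)}$ and a local map $f$ on $S^{O(1)}$ bits such that $g^T(s)$ is a prefix of $f^{T'}(s,0,\dots,0)$, for all $s$ and every power of two $T'\ge D_0T$.
\end{lemma}

The lemmas are proved in the appendix. From now on, fix a local map $f$ on $w\ge2$ bits and a constant integer $J\ge1$.

A \emph{state} is a stack $z=(c_0,\dots,c_J)$ of $w$-bit strings, with $m=(J+1)w$ bits in all. It has \emph{height} at most $\ell$ if $c_i=0$ for $i>\ell$. We use four local maps on states:
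\begin{align*}
F(z)&=(f(c_0),c_1,\dots,c_J), & \push(z)&=(c_0,c_0,c_1,\dots,c_{J-1}),\\
\pop(z)&=(c_1,\dots,c_J,0), & \drop(z)&=(c_0,c_2,\dots,c_J,0).
\end{align*}
If $z$ has height less than $J$, then for all $t\ge0$,
\begin{equation}\label{eq:stack}
\pop(F^t(\push(z)))=z,\qquad \drop(F^t(\push(z)))=F^t(z).
\end{equation}

\section{A result on hashing}\label{sec:cells}

A linear program can mix the right state with wrong ones. To keep track of the wrong mass, we represent states by their hash values. For a power of two $K$, Lemma~\ref{lem:cell} will supply hash functions
\[
h_j:\{0,1\}^m\to[K]\quad(j\in[K]),\qquad
H_\sigma:\{0,1\}^m\to[K^4]\quad(\sigma\in[K^4]).
\]
A \emph{profile} is a nonnegative array $p$ indexed by $[K^4]\times[K^4]$. The profile $\prof z$ of a state has a $1$ in each position $(\sigma,H_\sigma(z))$ and zeros elsewhere. The \emph{mass} of $p$ and its \emph{error} relative to $z$ are
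\[
|p|=\E_\sigma\sum_ap[\sigma,a],\qquad
e(p,z)=\E_\sigma\sum_{a\ne H_\sigma(z)}p[\sigma,a],
\]
where $\sigma$ is uniform. Both are linear in $p$, and $0\le e(p,z)\le|p|$.

We will study nonnegative vectors that violate each constraint by at most some $\eta\ge0$. For these, $A\lesssim B$ means $A\le B+K^{O(1)}\eta$. Exponents in $K^{O(1)}$ are always absolute constants, independent of $J$. The \emph{size} of a linear system is its number of variables plus its number of constraints. Put
\[
\theta=K^{-3},\qquad \Gamma=K^{1/(2J)}.
\]

\begin{lemma}\label{lem:cell}
There is a constant $C_J$ such that, for any $K_0\ge1$, we can choose a power of two $K\in[K_0,K_0w^{C_J}]$ with $\Gamma\ge4$, and hash functions as above, with the following property.

Every local map $\phi$ on states has a \emph{cell}: a homogeneous system of linear equations of size $K^{O(1)}$, in nonnegative variables, with coefficients $0,\pm1$. Its variables include an input profile $p$, an output profile $p'$, numbers $b_1,\dots,b_m$, and profiles $p^{ja}$ for $j,a\in[K]$, called its \emph{parts}. Its equations include $\sum_ap^{ja}=p$ for each $j$.

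For each state $z$, writing $a_j=h_j(\phi(z))$, the cell has a $0$--$1$ solution with $p=p^{ja_j}=\prof z$, $p'=\prof{\phi(z)}$ and $b=z$. Moreover, every nonnegative vector that violates the equations by at most $\eta$ satisfies
\begin{gather}
e(p',\phi(z))\lesssim(1+\theta)\,e(p,z),\label{eq:step}\\
e(p^{ja_j},z)+\sum_{a\ne a_j}|p^{ja}|\lesssim(1+\theta)\,e(p,z)\quad\text{for each }j,\label{eq:parts}\\
\sum_{j=1}^Ke(p^{ja_j},z)\lesssim\Gamma\,e(p,z)\quad\text{if $\phi$ is the identity},\label{eq:rare}\\
\bigl\|b-|p|z\bigr\|_\infty\lesssim2e(p,z),\qquad e(p,z)\lesssim K\bigl\|b-|p|z\bigr\|_\infty.\label{eq:bits}
\end{gather}
\end{lemma}

Think of $p^{ja}$ as the portion of $p$ whose $j$th hash value is $a$. Then~\eqref{eq:rare} says that wrong mass collides with the right state under only $\Gamma$ of the $K$ hash functions, on average.

\section{Programs with ports}

We build our linear program from the top down. At intermediate stages it has holes, each standing for a stretch of computation that is not yet implemented. For $0\le\ell\le J$, put
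\[
B_\ell=K^{J-\ell},\qquad\delta_\ell=K^{-1}\Gamma^{-2\ell},
\]
so that $K^{-2}\le\delta_\ell\le K^{-1}$.

A \emph{program} is a system of linear equations and inequalities in nonnegative variables. These include $w$ input variables, $w$ output variables, and some \emph{ports}. A port $(p,p',u)$ consists of an input profile, an output profile and a scalar \emph{flag}. It always carries the constraint $|p'|=|p|$.

Let $\Lambda\ge K^{10}$ be a power of two. A program \emph{computes $f^T$ at level $\ell$ with sensitivity $\Lambda$} if it has the following three properties.
\begin{enumerate}
\item All coefficients and constants are multiples of $1/\Lambda$ in $[-\Lambda,\Lambda]$.

\item For each $s\in\{0,1\}^w$ there is an exact \emph{intended solution}, with entries in $[0,1]$, input $s$ and output $f^T(s)$. In it, each port is either \emph{vacant}, with $p=p'=0$ and $u=0$, or \emph{occupied} by a state $z$ of height at most $\ell$, with
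\[
p=\nu\prof z,\qquad p'=\nu\prof{F^{B_\ell}(z)},\qquad u=1,\qquad 1/\Lambda\le\nu\le1.
\]

\item Call a nonnegative vector an \emph{$\eta$-solution for $s$} if it violates each constraint by at most $\eta$, has each input variable within $\eta$ of $s$, and satisfies
\begin{equation}\label{eq:port}
e(p',F^{B_\ell}(z))\le(1+\delta_\ell)\,e(p,z)+\eta
\end{equation}
at each port occupied by a state $z$. For every $\eta\ge0$, every $\eta$-solution has its outputs and flags within $\Lambda\eta$ of their intended values. It also has $e(p,z)\le\Lambda\eta$ at occupied ports and $|p|\le\Lambda\eta$ at vacant ports.
\end{enumerate}
The words ``vacant'' and ``occupied'' always refer to the intended solution for $s$. Inequality~\eqref{eq:port} is not a constraint of the program. It is what any later implementation of the port must guarantee.

\section{The construction}

The \emph{initial program} has one port $(p,p',u)$, with $|p|=1$ and $u=1$, and two identity cells, with inputs $p$ and $p'$. We require the vector $b$ of the first cell to equal the program's input, padded with zeros. The first $w$ entries of the vector $b$ of the second cell are the output. In an $\eta$-solution, \eqref{eq:bits} makes the error of $p$ at most $K^{O(1)}\eta$. Then~\eqref{eq:port} does the same for $p'$, and~\eqref{eq:bits} does the same for the output. So this program computes $f^{K^J}$ at level $0$ with sensitivity $K^{O(1)}$.

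We transform programs by two operations. \emph{Splitting} (Fig.~\ref{fig:split}) cuts the work of a port into $K$ stages. Each stage gets a \emph{bank} of $K$ new ports, and stage $j$ uses the one selected by $h_j$ of the starting state. Wrong mass in a vacant port cannot grow, because ports conserve mass. It grows only when it meets the right state, and~\eqref{eq:rare} makes this rare. Replicating a system for each value of a selector is Balas's disjunctive formulation~\cite{balas}. Separating diverged computations by hashes of their history is in the spirit of tree codes~\cite{schulman}.

\begin{figure}[ht]
\hrule\medskip
In: a program of level $\ell<J$ and sensitivity $\Lambda$. For each port $(p,p',u)$:
\begin{enumerate}
\item Add an identity cell with input $p$. Call its parts $\bar p^{ja}$.
\item Add a $\push$ cell with input $p$ and output $p_0$.
\item For $j=1,\dots,K$, add a $\pop$ cell with input $p_{j-1}$. Create a bank of ports $(p_{ja},p'_{ja},u_{ja})$, $a\in[K]$, where $p_{ja}$ is the part $p^{ja}$ of this cell. Require
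\[
|p_{ja}|=|\bar p^{ja}|,\quad p_j=\sum_ap'_{ja},\quad\sum_au_{ja}=u,\quad u_{ja}\le\Lambda|p_{ja}|.
\]
\item Add a $\drop$ cell with input $p_K$ and output $p'$.
\item Keep $(p,p',u)$ and its constraints, but no longer count it as a port.
\end{enumerate}
\hrule
\caption{Splitting.}\label{fig:split}
\end{figure}

Splitting leaves all but at most one port of each bank vacant. \emph{Sharing} (Fig.~\ref{fig:share}) recovers this waste: it runs $K$ copies of the program in series while only doubling the number of ports. Initially the name $a$ refers to a physical port $R_a$. When copy $t$ uses the name $a$, it keeps the port, and the name passes to a spare port $S_t$.

The danger is feedback. Later copies have much larger errors than earlier ones, and these errors must not leak backward through a shared port. Two devices prevent this together. The flags limit a later copy's intrusion by the \emph{earlier} copy's own error. The weights $\rho^i$ then shrink that intrusion by more than the earlier copy can amplify it.

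\begin{figure}[ht]
\hrule\medskip
In: a program of sensitivity $\Lambda$ produced by splitting. Put $\rho=\Lambda^{-3}$.
\begin{enumerate}
\item Take $K$ copies of the program, using the output of copy $i-1$ as the input of copy $i$. Do the remaining steps for each bank, writing $(p_{ia},p'_{ia},u_{ia})$ for its $a$th port in copy $i$.
\item Require $(p_{ia},p'_{ia},u_{ia})$ to be the sum of new nonnegative \emph{pieces} $(p_{iat},p'_{iat},u_{iat})$, $0\le t<i$, with
\begin{align}
|p'_{iat}|=|p_{iat}|&\le u_{iat},\label{eq:mass}\\
u_{iat}&\le u_{ta}&&\text{if }t\ge1,\label{eq:named}\\
u_{iat}&\le1-u_{t'a}&&\text{for }t<t'<i.\label{eq:taken}
\end{align}
\item Create ports $R_1,\dots,R_K,S_1,\dots,S_K$. The \emph{address} of piece $(i,a,t)$ is $R_a$ if $t=0$, and $S_t$ otherwise.
\item For each new port $(P,P',U)$, summing over the pieces addressed to it, require
\[
P=\sum\rho^ip_{iat},\qquad P'=\sum\rho^ip'_{iat},\qquad U=\sum u_{iat}.
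\]
\item Count only the new ports as ports.
\end{enumerate}
\hrule
\caption{Sharing.}\label{fig:share}
\end{figure}

\section{Proof of correctness}

\begin{theorem}\label{thm:split}
If a program computes $f^T$ at level $\ell<J$ with sensitivity $\Lambda$, then after splitting it computes $f^T$ at level $\ell+1$ with sensitivity $K^{O(1)}\Lambda^2$. At most one port of each bank is occupied.
\end{theorem}

\begin{proof}
For a vacant old port, set all new variables to zero. For one occupied by $z$ with mass $\nu$, put
\[
z_j=F^{jB_{\ell+1}}(\push(z)),\qquad a_j=h_j(z).
\]
Give each cell $\nu$ times its $0$--$1$ solution, with $p_j=\nu\prof{z_j}$. By~\eqref{eq:stack}, this yields an intended solution in which port $a_j$ of bank $j$ is occupied by $z_{j-1}$ and the others are vacant.

Now take an $\eta$-solution of the new program, and consider an occupied old port. Write $\delta=\delta_{\ell+1}$ and
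\begin{gather*}
e=e(p,z),\qquad e_j=e(p_j,z_j),\qquad \bar e_j=e(\bar p^{ja_j},z),\\
\alpha_j=e(p_{ja_j},z_{j-1}),\qquad \omega_j=\sum_{a\ne a_j}|p_{ja}|.
\end{gather*}
We have three inequalities:
\[
e_j\lesssim\omega_j+(1+\delta)\alpha_j,\qquad
\alpha_j+\omega_j\lesssim(1+\theta)e_{j-1},\qquad
e\lesssim\omega_j+\bar e_j.
\]
The first uses~\eqref{eq:port} at the occupied port and conservation of mass at the others. The second is~\eqref{eq:parts}. The third follows from $p=\sum_a\bar p^{ja}$ and $|\bar p^{ja}|=|p_{ja}|$.

Put $\lambda=(1+\delta)(1+\theta)$. The first two inequalities give $e_j\lesssim\lambda e_{j-1}-\delta\omega_j$. The third then gives
\[
e_j-e\lesssim\lambda(e_{j-1}-e)+2\theta e+\delta\bar e_j.
\]
By~\eqref{eq:step}, $e_0-e\lesssim\theta e$. Also $\lambda^K\le2$, since $\delta,\theta\le1/(16K)$. Unrolling the recurrence and applying~\eqref{eq:rare}, we get
\begin{equation}\label{eq:unrolled}
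e_j\lesssim(1+2\theta+4K\theta+2\delta\Gamma)\,e\le2e\qquad(0\le j\le K).
\end{equation}
Now apply~\eqref{eq:step} to the $\drop$ cell:
\[
e(p',F^{B_\ell}(z))\lesssim(1+8K\theta+2\delta\Gamma)\,e\le(1+\delta_\ell)\,e.
\]
The last step uses $K\theta\le\delta=\delta_\ell/\Gamma^2$ and $\Gamma\ge4$.

So our vector restricts to a $K^{O(1)}\eta$-solution of the old program. Its outputs, old flags and old port errors are therefore correct to within $\Delta=K^{O(1)}\Lambda\eta$.

It remains to check the new ports. Below a vacant old port, $|p_{ja}|\lesssim|p|\le\Delta$ and $u_{ja}\lesssim u\le\Delta$. Below an occupied one, \eqref{eq:parts} and~\eqref{eq:unrolled} give $\alpha_j+\omega_j\lesssim4\Delta$. The constraint $u_{ja}\le\Lambda|p_{ja}|$ then bounds the vacant flags by $K^{O(1)}\Lambda^2\eta$. Finally, $\sum_au_{ja}=u$ puts the occupied flag within $K^{O(1)}\Lambda^2\eta$ of $1$.
\end{proof}

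\begin{theorem}\label{thm:share}
If a program produced by splitting computes $f^T$ at level $\ell$ with sensitivity $\Lambda$, then after sharing it computes $f^{KT}$ at level $\ell$ with sensitivity $\Lambda^{7K}$.
\end{theorem}

\begin{proof}
Give copy $i$ its intended solution for $s_i=f^{(i-1)T}(s)$. Within a bank, let $\tau(i,a)$ be the last copy before $i$ that occupies port $a$, or $0$ if there is none. Call piece $(i,a,t)$ \emph{live} if copy $i$ occupies port $a$ and $t=\tau(i,a)$. Call it \emph{dead} otherwise. Put the whole of each occupied port in its live piece. This satisfies~(\ref{eq:mass}--\ref{eq:taken}).

Live pieces have distinct addresses. Indeed, suppose $(i,a,t)$ and $(i',a',t)$ are live and share an address. Then $a=a'$: this is immediate if $t=0$, and otherwise both name the only port of the bank that copy $t$ occupies. If $i<i'$, then $\tau(i',a)\ge i>t$, a contradiction. So each new port is vacant, or is occupied by one state with mass between $\rho^K/\Lambda$ and $1$. This proves properties 1 and 2.

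Take an $\eta$-solution of the new program. Let $\eta_i$ be the least number at least $\eta$ for which copy $i$ holds an $\eta_i$-solution for $s_i$. We claim that
\begin{equation}\label{eq:claim}
\eta_i\le\Lambda^{6i}\eta.
\end{equation}
We will use $\Lambda\ge K^{10}$ and $K\ge16$ freely. Note also that violating an equation between profiles by $\eta$ in each entry changes mass or error by at most $K^4\eta$.

First we bound the dead pieces. The flags of copy $i$ are correct to within $\Lambda\eta_i$. So, using~\eqref{eq:mass}, the flag and both masses of a piece $(i,a,t)$ are at most
\begin{enumerate}
\item[(a)] $4\Lambda\eta_i$, if port $a$ is vacant in copy $i$;
\item[(b)] $4\Lambda\eta_t$, if $t\ge1$ and port $a$ is vacant in copy $t$, by~\eqref{eq:named};
\item[(c)] $4\Lambda\eta_{t'}$, if $t<t'<i$ and copy $t'$ occupies port $a$, by~\eqref{eq:taken}.
\end{enumerate}
Case (b) applies if $t>\tau(i,a)$, and case (c) applies if $t<\tau(i,a)$. So every dead piece is covered.

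Assume~\eqref{eq:claim} for the copies before $i$, and put $\zeta=\Lambda^{6(i-1)}\eta$. The input of copy $i$ is then within $\Lambda\zeta$ of $s_i$. We must check~\eqref{eq:port} at its occupied ports.

Let $(i,a,t)$ be live, with state $z$, and let $(P,P',U)$ be the port at its address. There are at most $K^2$ other pieces $(i',a',t)$ at that address. All are dead, and they are of three kinds.
\begin{itemize}
\item If $i'<i$, the piece has mass at most $4\Lambda\cdot\Lambda^{6i'}\eta$. Its weighted mass is at most $4\Lambda\cdot\Lambda^{3i'}\eta\le4\Lambda\rho^{i-1}\zeta$.
\item If $i'\ge i$ and $a'\ne a$, then $t\ge1$ and copy $t$ occupies $a$, not $a'$. By (b), the weighted mass is again at most $4\Lambda\rho^{i-1}\zeta$.
\item If $i'>i$ and $a'=a$, then (c) applies with $t'=i$. The weighted mass is at most $4\Lambda\rho^{i+1}\eta_i$.
\end{itemize}
None of these bounds involves the error of a later copy. Summing them, and using $\eta\le\rho^{i-1}\zeta$, we obtain
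\begin{equation}\label{eq:in}
\rho^{-i}e(P,z)\le e(p_{ia},z)+5K^2\Lambda^4\zeta+4K\Lambda^{-2}\eta_i.
\end{equation}
On the output side, put $z'=F^{B_\ell}(z)$. Up to the violation $\eta$, the profile $P'$ dominates $\rho^ip'_{iat}$. The other pieces of $p'_{ia}$ have mass at most $4\Lambda\zeta$ each, by (b) and (c). Hence
\begin{equation}\label{eq:out}
e(p'_{ia},z')\le\rho^{-i}\bigl(e(P',z')+K^4\eta\bigr)+4K\Lambda\zeta+K^4\eta.
\end{equation}
Join~\eqref{eq:in} to~\eqref{eq:out} by inequality~\eqref{eq:port} for the new port. Since $\rho^{-i}\eta\le\Lambda^3\zeta$, the result is
\[
e(p'_{ia},z')\le(1+\delta_\ell)\,e(p_{ia},z)+\Lambda^5\zeta+\tfrac12\eta_i.
\]
This holds at every occupied port of copy $i$. By minimality, $\eta_i\le\Lambda^5\zeta+\frac12\eta_i$. So $\eta_i\le\Lambda^6\zeta$, which is~\eqref{eq:claim}.

It follows that the output is correct to within $\Delta=\Lambda^{6K+1}\eta$, and that every dead piece has flag and mass at most $4\Delta$. A live piece has input error at most $2\Delta$. Its flag is that of its old port less those of the dead pieces, so it is within $5K\Delta$ of $1$. Summing over at most $K^2$ pieces, the flag and input of each new port meet property 3 with bound $\Lambda\Delta\le\Lambda^{7K}\eta$.
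\end{proof}

Applying the two operations in turn gives the whole tradeoff between size and accuracy.

\begin{theorem}\label{thm:system}
For each integer $0\le I\le J$ there is a program with no ports that computes $f^{K^{J+I}}$, has size at most $K^{2J+O(1)}$, and has sensitivity $\Lambda$ with $\log_2\Lambda\le K^{I+O(1)}$.
\end{theorem}

\begin{proof}
Start from the initial program and perform $J$ rounds. In every round, split. In each of the first $I$ rounds, also share. The result computes $f^{K^{J+I}}$ at level $J$.

Since $B_J=1$, we can now attach to each port a cell for $F$, with input $p$ and output $p'$. Because $\theta\le\delta_J$, \eqref{eq:step} implies~\eqref{eq:port} with $K^{O(1)}\eta$ in place of $\eta$. So the ports become ordinary variables, at the cost of a factor $K^{O(1)}$ in sensitivity.

A round multiplies the number of ports by $K^2$ or $2K^2$. It multiplies the existing size by at most $K$, and adds $K^{O(1)}$ for each new port. So the size stays within a factor $K^{O(1)}$ of the number of ports, which ends at most $2^JK^{2J}$.

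Splitting multiplies $\log_2\Lambda$ by $O(1)$, and sharing multiplies it by $7K$. So finally $\log_2\Lambda\le2^{O(J)}K^I\log_2K$. Both claims follow, as $K=\Gamma^{2J}\ge2^J$.
\end{proof}

\section{Lower bound for LCPs}

A self-dual embedding, in the manner of Ye, Todd and Mizuno~\cite{ytm}, turns a program into an LCP with a known central point.

\begin{lemma}\label{lem:embed}
Let the system $v\ge0$, $Av\ge b$ have size $n-1$ and a solution with entries in $[0,1]$. Suppose $n$ and $\Lambda$ are powers of two, and all data are multiples of $1/\Lambda$ in $[-\Lambda,\Lambda]$. Then there is a centered skew-symmetric LCP of dimension $n$, with entries of $O(\log(n\Lambda))$ bits, with this property: in any feasible pair with gap at most $\epsilon$, the first block $v$ of $x$ satisfies $Av\ge b-3n\Lambda\epsilon\one$. The LCP is computable from $(A,b)$ in polynomial size and polylogarithmic depth.
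\end{lemma}

Take the program of Theorem~\ref{thm:system} and add equations fixing its input to $s$. Write equations as pairs of inequalities, and pad with unused variables. Apply Lemma~\ref{lem:embed} with $\epsilon=1/(16n\Lambda^2)$. The output variables are then within $\frac14$ of their intended values. This gives our reduction, which needs no hypothesis.

\begin{theorem}\label{thm:reduction}
There is an absolute integer constant $c_0$ for which the following holds. Let $f$ be a local map, let $0\le I\le J$, and let $K$ be as in Lemma~\ref{lem:cell}. Put
\[
T=K^{J+I},\qquad n=K^{2J+c_0},\qquad L=K^{I+c_0}.
\]
A circuit of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$ maps each $s$ to a centered skew-symmetric LCP of dimension $n$ with $L$-bit entries. In every feasible pair with gap at most $2^{-L}$, rounding $w$ fixed coordinates of $x$ gives $f^T(s)$.
\end{theorem}

Here $\sqrt n\,L=TK^{3c_0/2}\le T^{1+3c_0/(2J)}$. So, for large $J$, an interior-point method solves these instances in hardly more iterations than the number of steps they simulate. A substantially faster method would speed up the computation itself:

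\begin{theorem}\label{thm:main}
Assume Hypothesis S, and fix $0<\beta\le\frac12$ and $c>0$. No family of circuits of size $n^{O(1)}$ and depth $O(n^{1/2+\beta-c})$ solves all centered skew-symmetric LCPs of dimension $n$, with entries of at most $n^\beta$ bits, to accuracy $2^{-n^\beta}$.
\end{theorem}

\begin{proof}
Suppose such a family exists. We may assume $c\le\frac12$. Choose $J$ so large that $cJ\ge2c_0+1$ and $I=\lfloor2\beta J\rfloor-c_0\ge0$. Then $I\le J$, and the instances of Theorem~\ref{thm:reduction} have $L\le K^{2\beta J}\le n^\beta$. So the family solves them, in depth of order
\[
n^{1/2+\beta-c}\le K^{J+2\beta J-2cJ+c_0}\le K^{J+I-cJ}\le\bigl(K^{J+I}\bigr)^{1-c/2}.
\]
Let $\gamma\in(0,1)$, let $T$ be large, and let $g$ be any circuit of size at most $S=T^\gamma$. Take $f$ and $D_0$ from Lemma~\ref{lem:local}, and take $K$ from Lemma~\ref{lem:cell} with $K_0=(D_0T)^{1/(J+I)}$. Then $T'=K^{J+I}$ is a power of two with
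\[
D_0T\le T'\le T^{1+C'\gamma},
\]
where $C'$ depends only on $J$. Building the LCP, solving it and rounding computes $g^T$. The size is at most $T^C$, for a constant $C$ independent of $g$, and the depth is $O(T^{(1+C'\gamma)(1-c/2)})$. For small enough $\gamma$ and all large $T$, the depth is below $T^{1-\gamma}$. This contradicts Hypothesis S.
\end{proof}

A method with $O(n^a\ln^b(1/\epsilon))$ iterations must therefore have $a+\beta b\ge\frac12+\beta$. Taking $\beta\to0$ and $\beta=\frac12$ gives~\eqref{eq:exponents}.

The theorem also applies to projective LCPs, with the rank $k$ in place of $n$. Given a hard instance $(M,q)$ of dimension $k$, append an identity block of any polynomial dimension to $M$, and zeros to $q$. The new LCP is centered and monotone, and it is projective with $\Phi=(I\ \ 0)\tr$ and $U=(M\ \ 0)$. Its feasible pairs restrict to feasible pairs of $(M,q)$ with no larger gap.

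Beyond $\sqrt n$ bits of accuracy our lower bound stays at $n^{1-c}$, and we do not know the true depth. There is an obstacle to continuing this kind of reduction. A solvable LCP has a solution at a vertex of its feasible set, which can be named with $2n$ bits and checked in polylogarithmic depth. So simulating $T\gg n$ steps would give arbitrary small-memory computations shallowly checkable proofs much shorter than their running time.

\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Extend $g$ with a counter that starts at zero, so that the new circuit acts as the identity once the counter reaches $T$. Let $D_0$ be the least power of two exceeding the size of this circuit. Arrange $D_0$ layers in a ring, each with one bit for every input and gate, and list the inputs of layer $0$ first.

Under $f$, each gate is evaluated on the bits of the preceding layer. Each input is copied from the preceding layer, except that the inputs of layer $0$ are copied from the outputs of the last layer. This map is local, and $D_0$ steps apply the extended circuit once to the inputs of layer $0$. Finally, $T'$ is a multiple of $D_0$.
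\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
The cell is a relaxation, of Sherali--Adams type~\cite{sa}, of a circuit that computes all the hash values. The hash functions use polynomial folding, as in~\cite{fri}. They repeat each fold at every step, so that a collision requires many separate failures, each visible on a few wires.

\emph{Parameters.} Let $d$ be least with $d!\ge m$, and put $D=8J$, $N=Dd$ and $r=3N$. Let $Q_0$ be the least power of two with $Q_0\ge(2r)^D$ and $Q_0^N\ge K_0$. Put $K=Q_0^N$ and $G=K^{1/D}$. For fixed $J$ we have $N\log r=O(\log w)$, so $K\le2^N(2r)^{DN}K_0\le K_0w^{C_J}$. Also
\[
(2r)^N\le G=Q_0^d,\qquad \Gamma=G^4\ge4,\qquad G^8\le K.
\]

\emph{Hash functions.} Let $\mathbb F$ be the field of size $Q\in\{Q_0,Q_0^4\}$. To \emph{fold} a list over $\mathbb F$ at $\xi\in\mathbb F$, cut it into consecutive groups of $r$ entries, the last possibly shorter, and replace each group $(v_0,v_1,\dots)$ by $\sum_tv_t\xi^t$.

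Given a seed $\sigma\in\mathbb F^N$, define lists $\mathcal L_i^t$ for $0\le i\le d+1$ and $0\le t\le N$. Each $\mathcal L_0^t$ is the list of the $m$ input bits. For $i\ge1$, $\mathcal L_i^0$ is empty, and $\mathcal L_i^t$ is $\mathcal L_i^{t-1}$ followed by the fold of $\mathcal L_{i-1}^{t-1}$ at $\sigma_t$. The hash value is $\mathcal L_{d+1}^N$.

By induction on $i$, the length of $\mathcal L_i^t$ is at most $m\binom ti r^{-i}+2N$, because
\[
\sum_{t'<t}\Bigl(m\tbinom{t'}{i-1}r^{-i}+\tfrac{2N}r+1\Bigr)\le m\tbinom ti r^{-i}+2N.
\]
For $i=d$ this is at most $2N+1\le r$. So each step adds at most one entry to the hash value, which has at most $N$ entries. Taking $Q=Q_0$ gives the $K$ functions $h_j$, with at most $K$ values each. Taking $Q=Q_0^4$ gives the functions $H_\sigma$.

\emph{The cell.} Form a circuit with input wires $s_1,\dots,s_m$ that computes $\phi(s)$ and all of $H_\sigma(s)$, $H_\sigma(\phi(s))$ and $h_j(\phi(s))$. Each fold of a group is a single gate. Within each of the three families, seeds with the same first $t$ symbols share the wires of the first $t$ steps. If $\phi$ is the identity, apply $h_j$ directly to the input wires.

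For a family applied directly to the inputs, we define \emph{trails}. Take an input $v_0=s_i$, a seed prefix $\sigma_1,\dots,\sigma_t$, and a string $\tau\in\{0,1\}^t$ with at most $d$ ones before its last position. For $t'=1,\dots,t$, let $o_{t'}$ be the wire produced at step $t'$ by folding the group that contains $v_{t'-1}$. Put $v_{t'}=o_{t'}$ if $\tau_{t'}=1$, and $v_{t'}=v_{t'-1}$ otherwise. Thus $v_t$ lies in $\mathcal L^t_{\tau_1+\dots+\tau_t}$. The trail is the set $\{s_i,o_1,\dots,o_t\}$.

A \emph{bundle} is a trail, the set of wires of one hash value, or the set of inputs and output of one gate. A \emph{window} is a union of two bundles. There are $K^{O(1)}$ windows. Each has $O(N)$ wires, and so $K^{O(1)}$ assignments.

The cell has a nonnegative variable for each window and each assignment to it that respects all gates lying within it. Its equations say that any two windows have the same marginal on their intersection. For an event $\mathcal E$ on the wires of a window, let $\mu[\mathcal E]$ be the sum of the corresponding variables. The choice of window affects this by at most $K^{O(1)}\eta$. Add the equations
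\begin{gather*}
p[\sigma,a]=\mu[H_\sigma(s)=a],\qquad p'[\sigma,a]=\mu[H_\sigma(\phi(s))=a],\qquad b_i=\mu[s_i=1],\\
p^{ja}[\sigma,a']=\mu[h_j(\phi(s))=a,\ H_\sigma(s)=a'],\qquad \textstyle\sum_ap^{ja}=p.
\end{gather*}
Evaluating the circuit at $z$ gives the $0$--$1$ solution.

Call a wire or hash value \emph{right} if it agrees with this evaluation, and \emph{wrong} otherwise. Each estimate below combines $K^{O(1)}$ equations with coefficients at most $K^{O(1)}$, which justifies the use of $\lesssim$.

\emph{Collisions are rare.} Fix $i$ and a family applied directly to the inputs. Let $\mathcal E(\sigma,\tau)$ be the event that $s_i$ is wrong and that each $o_{t'}$ is wrong exactly when $\tau_{t'}=1$. On this event, $v_t$ is wrong.

Suppose $t<N$ and $\tau$ has at most $d$ ones. For each value of $\sigma_{t+1}$, consider the window formed by the trail and the gate producing $o_{t+1}$. All these windows contain the trail and the group of $v_t$. Fix an assignment to these common wires that lies in $\mathcal E(\sigma,\tau)$. The difference between $o_{t+1}$ and its right value is then a nonzero polynomial in $\sigma_{t+1}$ of degree less than $r$. Therefore
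\[
\E_{\sigma_{t+1}}\mu[\mathcal E(\sigma,\tau0)]\lesssim\tfrac rQ\,\mu[\mathcal E(\sigma,\tau)],\qquad
\mu[\mathcal E(\sigma,\tau1)]\lesssim\mu[\mathcal E(\sigma,\tau)].
\]
Now fix $\sigma$, and split the event ``$s_i$ is wrong and the hash value is right'' according to $\tau_1,\tau_2,\dots$ in turn. Each split takes place in a window formed by a trail and the hash value. A branch is empty once it has $d+1$ ones, since $v_t$ is then a wrong entry of the hash value. The at most $2^N$ remaining branches have at least $N-d$ zeros each. So
\begin{equation}\label{eq:collide}
\E_\sigma\mu[s_i\text{ wrong, hash right}]\lesssim2^N(r/Q)^{N-d}\mu[s_i\text{ wrong}].
\end{equation}
The factor on the right is at most $G^2/K$ for $Q=Q_0$, and at most $G^5/K^4$ for $Q=Q_0^4$.

\emph{Errors come from the inputs.} If the output of a gate is wrong, so is one of its inputs. Apply this repeatedly to a hash value $V$, from any of the three families. We obtain a list of at most $2Nr^{d+1}\le G$ input indices, with repetitions, such that
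\begin{equation}\label{eq:union}
\mu[V\text{ wrong},\ \mathcal E]\lesssim\sum_{i\text{ in the list}}\mu[s_i\text{ wrong},\ \mathcal E]
\end{equation}
for every event $\mathcal E$ on a single bundle.

\emph{The four inequalities.} Put $e=e(p,z)$ and $\chi=\max_i\mu[s_i\text{ wrong}]$. Up to $K^{O(1)}\eta$, these equal $\E_\sigma\mu[H_\sigma(s)\text{ wrong}]$ and $\|b-|p|z\|_\infty$. By~\eqref{eq:collide}, $\chi\lesssim e+\chi/2$, so $\chi\lesssim2e$. By~\eqref{eq:union}, $e\lesssim G\chi$. This proves~\eqref{eq:bits}.

For any hash value $V$, \eqref{eq:union} and~\eqref{eq:collide} give
\[
\E_\sigma\mu[V\text{ wrong or }H_\sigma(s)\text{ wrong}]\lesssim e+G^6K^{-4}\chi\lesssim(1+\theta)e.
\]
Taking $V=H_{\sigma'}(\phi(s))$ and averaging over $\sigma'$ gives~\eqref{eq:step}. Taking $V=h_j(\phi(s))$ gives~\eqref{eq:parts}. Finally, if $\phi$ is the identity, the same two inequalities give
\[
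\sum_j\mu[H_\sigma(s)\text{ wrong},\ h_j(s)\text{ right}]\lesssim G^3\chi\lesssim\Gamma e.
\]
Averaging over $\sigma$ gives~\eqref{eq:rare}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Put $\lambda=1/(2n\Lambda)$ and
\[
M_0=\begin{pmatrix}0&0&-A\tr\\0&0&-\one\tr\\A&\one&0\end{pmatrix},\qquad
q_0=\begin{pmatrix}0\\1\\-b\end{pmatrix},\qquad
r=\one-\lambda(M_0\one+q_0).
\]
The entries of $r$ lie in $[\frac12,\frac32]$. Define
\[
M=\begin{pmatrix}\lambda M_0&r\\-r\tr&0\end{pmatrix},\qquad
q=\begin{pmatrix}\lambda q_0\\1+r\tr\one\end{pmatrix}.
\]
This LCP is skew-symmetric and centered, and it is formed by additions and binary shifts.

Write $x=(v,\zeta,\pi,t)$ according to the blocks, and let $v^*$ be the given solution of the system. Then $x^*=(v^*,0,0,0)$ is feasible, with
\[
y^*=(0,\ \lambda,\ \lambda(Av^*-b),\ y^*_n),
\]
where $y^*_n\ge1$ because $x^*\le\one$. Its gap is zero.

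For any feasible $x,y$, skew-symmetry gives $(x-x^*)\tr(y-y^*)=0$. So, if the gap is at most $\epsilon$,
\[
\lambda\zeta+t\le x\tr y^*\le x\tr y\le\epsilon.
\]
The third block of $y\ge0$ now gives $Av-b\ge-(\zeta+\frac{3t}{2\lambda})\one\ge-3n\Lambda\epsilon\one$.
\end{proof}

\end{document}
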